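# Sharp worst-threshold disparity bounds for calibrated models

Claude

*Autonomous unpublished manuscript*

## Abstract

Camp (2025) bounded the error rate disparities of a monotonically calibrated model from below by ratios of outcome rates, assuming a monotone likelihood ratio between the groups. The examples attaining those bounds predict some outcomes with certainty. We show that a monotonically calibrated model with no certain predictions must exceed the product of those bounds at some threshold, whatever the shape of its risk distributions. Suppose the groups' outcome odds ratio is $\Omega>1$ and the AUC is at most $A\in(1/2,1)$ in at least one group. Then the supremum over thresholds of the product of the false negative and false positive rate disparities is at least

$$\Omega\left(1+\frac{\log\Omega}{\log\frac{1}{2-2A}}\right).$$

This is best possible for all outcome rates and all $A$, even among models with a monotone likelihood ratio. In the same setting we find the optimal bound when Youden's index is limited in both groups, and when one group's risk distribution is prescribed. With the AUC limited in both groups, we also find the optimal worst-threshold bounds for the larger error rate disparity and for the product of the predicted positive and predicted negative rate disparities.

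## 1 Introduction

The debate over the COMPAS recidivism score began with two ratios. At the cutoff studied by ProPublica (Angwin et al., 2016), Black defendants had about 1.9 times the false positive rate (FPR) of White defendants, and White defendants had about 1.7 times the false negative rate (FNR) of Black defendants. The developer answered that the score was similarly predictive in both groups, with an area under the ROC curve (AUC) of about 0.70 in each (Dieterich et al., 2016). The impossibility theorems of Chouldechova (2017) and Kleinberg et al. (2017) explain why some disparity is to be expected when outcome rates differ. We ask how large these ratios must be.

Camp (2025) gave an answer for monotonically calibrated models with the *monotone likelihood ratio property* (MLRP), which holds approximately in several applications (Gaebler & Goel, 2025). If the outcome rates are $a>b$, then at each nontrivial threshold the FNR disparity is at least $a/b$ or the FPR disparity is at least $(1-b)/(1-a)$. Both bounds hold where the score densities cross, and their product is the odds ratio $\Omega$. A similar alternative holds for the predicted positive and negative rates (PPR and PNR). Camp shows that the bounds are tight using groups that differ only among people whose risk is exactly 0 or 1. For COMPAS, however, $\Omega$ is 1.63, while the two observed disparities multiply to 3.26.

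Other work links disparity to accuracy. Reich & Vijaykumar (2021) showed that sufficiently informative features allow a calibrated score to have equal error rates at one prescribed threshold, so a bound without distributional assumptions has to range over thresholds. Elzayn & Goldin (2026) proved an identity between mean squared error and a weighted sum of miscalibration and differences in class-conditional mean scores. Smola & Smola (2026) bounded the prediction error of a calibrated score that meets finitely many optimally chosen separation criteria. Benger & Ligett (2026) minimized the deviation from separation among classifiers that are derived from a given calibrated score and satisfy sufficiency. To our knowledge, no earlier result gives a sharp accuracy-dependent bound on the ratios above. Averaging error rates uniformly over risk thresholds hides the effect: by the linear relation of Pleiss et al. (2017), the disparities of the averaged rates multiply to exactly $\Omega$, regardless of accuracy.

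We consider monotonically calibrated models whose risks lie strictly between 0 and 1, and we measure each disparity by its supremum over thresholds. For the product of the FNR and FPR disparities, we determine the infimum over models:

- exactly, given an upper bound on the AUC in one group,
- exactly, given a common upper bound on Youden's index in both groups,
- exactly, given the risk distribution of the group with the lower outcome rate, and
- within a factor of $25/16$, given a common upper bound on the AUC in both groups.

Given a common upper bound on the AUC, we also determine the exact minimum of:

- the larger of the FNR and FPR disparities, and
- the product of the PPR and PNR disparities.

None of the lower bounds uses the MLRP. The examples matching the AUC and Youden bounds all satisfy it, so assuming it cannot improve those bounds. The main tools are an integral identity for the share of misclassification cost due to false positives, and a sharp inequality between that share and the AUC.

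## 2 Main Results

Let $M$ be a real-valued model for a binary outcome $O$ on groups $P$ and $Q$. The outcome rates $a=O(P)$ and $b=O(Q)$ satisfy $0<b<a<1$. For $G\in\{P,Q\}$ put $s_G=\operatorname{logit}O(G)$, and write

$$\Omega=\frac{a(1-b)}{b(1-a)},\qquad \delta=\log\Omega=s_P-s_Q.$$

**Definition 1.** $M$ is *monotonically calibrated* if $\Pr(O=1\mid M,G)=c(M)$ in both groups for a single nondecreasing function $c$. It makes *no certain predictions* if $0<c(M)<1$ almost surely. It satisfies the *MLRP* if the likelihood ratio of its distribution in $P$ to its distribution in $Q$ is nondecreasing.

Unless stated otherwise, every model below is monotonically calibrated and makes no certain predictions. Densities are not required. A threshold $t$ predicts a positive outcome when $M\ge t$.

**Definition 2.** The *worst-threshold disparities* of $M$ are

$$D_{FP}=\sup_t\frac{FPR_P(t)}{FPR_Q(t)},\qquad D_{FN}=\sup_t\frac{FNR_Q(t)}{FNR_P(t)},$$

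$$D_{err}=\sup_t\frac{FNR_Q(t)\,FPR_P(t)}{FNR_P(t)\,FPR_Q(t)},\qquad D_{sel}=\sup_t\frac{PPR_P(t)\,PNR_Q(t)}{PPR_Q(t)\,PNR_P(t)}.$$

Ratios $0/0$ are omitted, and a positive number divided by 0 is $\infty$.

Let $X=c(M)$ be the risk and $S=\operatorname{logit}X$. Square brackets, as in $FPR_G[s]$, denote the rates of the rule $S\ge s$. This rule is a threshold rule or a limit of threshold rules. Any finite bound on a disparity therefore applies to it, after clearing denominators.

**Definition 3.** The *cost curve* of group $G$ is

$$R_G(s)=O(G)\,FNR_G[s]+e^s(1-O(G))\,FPR_G[s]=\mathbb E\big[\min\{X,e^s(1-X)\}\mid G\big]>0.$$

Its *false positive share* is

$$w_G(s)=\frac{e^s(1-O(G))\,FPR_G[s]}{R_G(s)}\in[0,1].$$

Thus $R_G(s)$ is the least expected cost of a rule based on $M$ when a false negative costs 1 and a false positive costs $e^s$. Cost curves and their integral representations are standard (Drummond & Holte, 2006; Reid & Williamson, 2011). The share is a transform of the ratio of false negatives to false positives, which is the quantity compared under "treatment equality" (Berk et al., 2021).

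For $K>0$ let

$$\phi_K(w)=\frac{Kw}{1+(K-1)w},$$

the map that multiplies the odds of $w$ by $K$. The first lemma shows that the outcome rates fix the area between the two shares, while $D_{err}$ limits their pointwise separation.

**Lemma 1.** *For every $s$,*

$$R_G(s)=O(G)\exp\Big(-\int_s^\infty w_G\Big)=(1-O(G))\,e^s\exp\Big(-\int_{-\infty}^s(1-w_G)\Big).\tag{1}$$

*Consequently*

$$s_G=s+\int_s^\infty w_G-\int_{-\infty}^s(1-w_G),\tag{2}$$

$$\int_{-\infty}^\infty(w_P-w_Q)=\delta.\tag{3}$$

*If $D_{err}\le\Omega K$ with $0<K<\infty$, then $w_P\le\phi_K(w_Q)$ and $K>1$. Conversely, if $M=S$ and $w_P\le\phi_K(w_Q)$ almost everywhere, then $D_{err}\le\Omega K$.*

*Proof.* For $0<x<1$,

$$\min\{x,e^s(1-x)\}=\int_{-\infty}^s e^z(1-x)\mathbf 1\{\operatorname{logit}x\ge z\}\,dz.$$

Taking expectations shows that $R_G$ is absolutely continuous and that $(\log R_G)'=w_G$ almost everywhere. Since $0<X<1$, we have $R_G(s)\to O(G)$ as $s\to\infty$ and $e^{-s}R_G(s)\to1-O(G)$ as $s\to-\infty$. Integrating from either end gives (1), with both integrals finite. Equating the two expressions gives (2), and subtracting (2) for the two groups gives (3).

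By definition,

$$w_P(1-w_Q)-Kw_Q(1-w_P)=\frac{e^s\,b(1-a)}{R_PR_Q}\Big(FNR_Q[s]\,FPR_P[s]-\Omega K\,FNR_P[s]\,FPR_Q[s]\Big).$$

The left side is nonpositive exactly when $w_P\le\phi_K(w_Q)$. This proves both implications, using left continuity of the rates for the converse. If $K\le1$, then $w_P\le w_Q$, contradicting (3). □

**Definition 4.** Let $A_G$ be the AUC of $M$ within $G$, with ties counted as one half. Let $J_G=\sup_t\,(1-FNR_G(t)-FPR_G(t))$ be *Youden's index*. Put

$$\Lambda_G=-\log(2-2A_G),\qquad H_G=-\log(1-J_G).$$

Both $\Lambda_G$ and $H_G$ vanish for an uninformative model and grow with accuracy. The next lemma shows that an inaccurate model has shares close to 0 or 1 outside a set of small measure.

**Lemma 2.** *In each group:*

*(a) $\displaystyle\int_{s_G}^\infty w_G=\int_{-\infty}^{s_G}(1-w_G)=H_G$.*

*(b) $\displaystyle\int_{-\infty}^\infty w_G(1-w_G)\le\Lambda_G$.*

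*(c) $J_G\le2A_G-1$. Also, $\Lambda_G\le L$ if $S\ge s_G-L$ almost surely in $G$, or if $S\le s_G+L$ almost surely in $G$.*

*Proof.* At $s=s_G$ the cost of a rule is $O(G)(FNR+FPR)$. Hence $R_G(s_G)=O(G)(1-J_G)$, and (a) follows from (1).

Within $G$, the score $M$ and the outcome are independent given $S$, so $M$ and $S$ have the same AUC. Draw $S_1$ from the positive class and $S_0,S_0'$ from the negative class, independently. By Bayes' rule, the law of $S_1$ has density $e^{s-s_G}$ with respect to that of $S_0$. Therefore

$$2-2A_G=2\Pr(S_1<S_0')+\Pr(S_1=S_0')=\mathbb E\,e^{\min(S_0,S_0')-s_G}=\int e^{s-s_G}FPR_G[s]^2\,ds.\tag{4}$$

This formula is known in signal detection theory (Barrett et al., 1998).

Write $w=w_G$. Multiplying the two expressions in (1) shows that the last integrand equals

$$w(s)^2\,\frac{e^{-s}R_G(s)^2}{O(G)(1-O(G))}=w(s)^2\exp\Big(-\int_s^\infty w-\int_{-\infty}^s(1-w)\Big).$$

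Let $I=\int w(1-w)$ and $U(s)=\int_s^\infty w^2$. Since $w=w(1-w)+w^2$ and $1-w\ge w(1-w)$,

$$\int_s^\infty w+\int_{-\infty}^s(1-w)\ge I+U(s).$$

It follows that

$$2-2A_G\le e^{-I}\int w^2e^{-U}=e^{-I}\int\big(e^{-U}\big)'\le e^{-I},$$

which is (b).

For (c), we have $\mathbb E\,e^{S_0'-s_G}=1$. Jensen's inequality in (4) then gives

$$2-2A_G\le\mathbb E\min\{e^{S_0-s_G},1\}=FNR_G[s_G]+FPR_G[s_G]=1-J_G.$$

If $S\ge s_G-L$, then (4) gives $2-2A_G\ge e^{-L}$. The other case follows by exchanging the outcome labels and negating $S$, which preserves the AUC. □

The area $\delta$ in (3) must be collected where the shares differ. Lemma 2 limits the room available for this, which forces a large separation somewhere.

**Lemma 3.** *The ratio $K=D_{err}/\Omega\in(1,\infty]$ satisfies*

$$K\ge1+\frac{\delta}{\min(\Lambda_P,\Lambda_Q)},\tag{5}$$

$$\sqrt K-\frac1{\sqrt K}\ge\frac{\delta}{\sqrt{\Lambda_P\Lambda_Q}},\tag{6}$$

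$$\big(1+\sqrt K\big)\Big(1-\frac1K\Big)\ge\frac{2\delta}{H_P+H_Q}.\tag{7}$$

*Proof.* We may assume $K<\infty$. Put $x=w_P(1-w_Q)$ and $y=w_Q(1-w_P)$. Then $x\le Ky$ by Lemma 1, and $x-y=w_P-w_Q$.

Wherever $w_P>w_Q$, we have $y\le w_G(1-w_G)$ for both choices of $G$. Hence $w_P-w_Q\le(K-1)w_G(1-w_G)$ everywhere. Integrating and applying (3) and Lemma 2(b) gives (5).

The inequality $x\le Ky$ also implies $x\le\sqrt{Kxy}$ and $y\ge\sqrt{xy/K}$. Thus

$$w_P-w_Q\le\Big(\sqrt K-\frac1{\sqrt K}\Big)\sqrt{w_P(1-w_P)}\sqrt{w_Q(1-w_Q)}.\tag{8}$$

Integrating and applying Cauchy–Schwarz and Lemma 2(b) gives (6).

For (7), note that $w_P\le\phi_K(w_Q)$ implies $w_Q\ge w_P/K$ and $1-w_P\ge(1-w_Q)/K$. By Lemma 2(a),

$$\int_{s_Q}^{s_P}w_Q=H_Q-\int_{s_P}^\infty w_Q\le H_Q-\frac{H_P}{K},$$

$$\int_{s_Q}^{s_P}(1-w_P)=H_P-\int_{-\infty}^{s_Q}(1-w_P)\le H_P-\frac{H_Q}{K}.$$

The convex function $w+1-\phi_K(w)$ has minimum $2/(1+\sqrt K)$, attained at $w=1/(1+\sqrt K)$. Adding the two displays therefore gives $2\delta/(1+\sqrt K)\le(H_P+H_Q)(1-1/K)$. □

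To construct examples, we choose the shares first and recover the risk distributions from them.

**Lemma 4.** *(a) Let $w:\mathbb R\to[0,1]$ satisfy $\int_0^\infty w<\infty$ and $\int_{-\infty}^0(1-w)<\infty$. Suppose that $e^s(1-w(s))/w(s)\in[0,\infty]$ is nondecreasing. Then some distribution of $S$ on $\mathbb R$ has share $w$ almost everywhere, and its outcome rate is given by (2).*

*(b) Let $w_Q$ decrease from 1 to 0 in finitely many steps, and let $w_P=\phi_K(w_Q)$ with $K>1$. Then part (a) applies to both functions. The resulting model $M=S$ satisfies the MLRP and has $D_{err}\le\Omega K$.*

*Proof.* (a) The right side of (2), evaluated with $w$, does not depend on $s$. Call it $\operatorname{logit}\pi$. For $u=e^s$ define

$$r(u)=\pi\exp\Big(-\int_s^\infty w\Big),\qquad g(u)=\frac{u(1-w(s))}{w(s)}.$$

Then $r$ is nondecreasing, $r(u)\to\pi$ as $u\to\infty$, and $r(u)/u\to1-\pi$ as $u\to0$. Since $g$ is nondecreasing, for all $u,v>0$ in either order,

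$$\log\frac{r(v)}{r(u)}=\int_u^v\frac{dz}{z+g(z)}\le\int_u^v\frac{dz}{z+g(u)}=\log\Big(1+\frac{v-u}{u+g(u)}\Big).$$

So $r$ has a supporting line from above at every point, and is concave. The measure $\nu=-r''$ on $(0,\infty)$ therefore satisfies $r(u)=\int\min(u,v)\,\nu(dv)$. By the two limits above, $\nu$ has mass $1-\pi$ and first moment $\pi$.

Give $e^S$ the probability law $(1+v)\nu(dv)$, and let the outcome have conditional probability $X=e^S/(1+e^S)$. Then $\mathbb E\min\{X,u(1-X)\}=r(u)$, so the share is $w$ almost everywhere.

(b) Both step functions meet the conditions of (a), and the bound on $D_{err}$ follows from Lemma 1. We have

$$\Pr(O=0,\,S\ge s\mid G)=w_G(s)R_G(s)e^{-s}$$

almost everywhere. The measure $\Pr(O=0,S\in ds\mid G)$ thus has density $w_G(1-w_G)R_Ge^{-s}$ between jumps. At a jump from $w_G^-$ to $w_G^+$ it has an atom of mass $(w_G^--w_G^+)R_Ge^{-s}$.

By calibration, the ratio of these two measures is the likelihood ratio of $S$ between the groups. Using $\phi_K(w)(1-\phi_K(w))=\phi_K'(w)\,w(1-w)$, on the common support it equals

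$$\frac{R_P}{R_Q}\,\phi_K'(w_Q)\ \text{ between jumps},\qquad \frac{R_P}{R_Q}\,\frac{\phi_K(w_Q^-)-\phi_K(w_Q^+)}{w_Q^--w_Q^+}\ \text{ at jumps}.$$

The first factor is nondecreasing because its logarithmic derivative is $w_P-w_Q\ge0$. The second is nondecreasing because $\phi_K$ is concave and $w_Q$ is nonincreasing. □

This construction solves the problem exactly when the risk distribution of $Q$ is known.

**Lemma 5.** *Fix the distribution of $S$ in $Q$ and the outcome rate $a>b$. The minimum of $D_{err}$ over all models with these data is $\Omega K^*$, where*

$$K^*=\inf\Big\{K\ge1:\int\big(\phi_K(w_Q)-w_Q\big)\ge\delta\Big\},\qquad\inf\emptyset=\infty.$$

*Proof.* The lower bound follows from Lemma 1. Suppose $K^*<\infty$. The integrand lies between 0 and $(K-1)w_Q(1-w_Q)$, so the integral is continuous in $K$. It vanishes at $K=1$, and hence equals $\delta$ at $K^*$.

Put $w=\phi_{K^*}(w_Q)$. Then $w\le K^*w_Q$ and $1-w\le1-w_Q$. Moreover, $e^s(1-w)/w$ is a constant multiple of $FNR_Q[s]/FPR_Q[s]$, which is nondecreasing. Lemma 4(a) gives a distribution for $P$ with share $w$, and its outcome rate is $a$ by (2). By Lemma 1, the model $M=S$ has $D_{err}\le\Omega K^*$. □

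In this optimal model the product of the two disparities is the same at every threshold where it is defined. The next lemma uses step functions to match the bounds of Lemma 3.

**Lemma 6.** *Fix the outcome rates and numbers $\Lambda,H>0$. There are models satisfying the MLRP with each of the following properties:*

*(a) $\Lambda_Q\le\Lambda$ and $D_{err}\le\Omega K$, for any given $K>1+\delta/\Lambda$.*

*(b) $\Lambda_P,\Lambda_Q\le\Lambda$ and $D_{err}\le\Omega(1+\delta/\Lambda)^2$.*

*(c) $H_P=H_Q\le H$ and $D_{err}\le\Omega K$, for any given $K>1$ with $(1+\sqrt K)(1-1/K)>\delta/H$.*

*Proof.* Let $W>\Lambda+\delta$ and consider the interval $[s_Q-\Lambda,\ s_Q-\Lambda+W]$. Let both shares be 1 to its left and 0 to its right. On the interval, set $w_Q=\Lambda/W$ and $w_P=(\Lambda+\delta)/W$. Equation (2) gives the required outcome rates, and Lemma 4(b) applies with the constant

$$K_W=\Big(1+\frac\delta\Lambda\Big)\frac{W-\Lambda}{W-\Lambda-\delta}.$$

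Both distributions are supported on the interval, so $\Lambda_Q\le\Lambda$ by Lemma 2(c). Taking $W$ large proves (a).

For $W=2\Lambda+\delta$ the interval ends at $s_P+\Lambda$, so Lemma 2(c) also gives $\Lambda_P\le\Lambda$. In this case $K_W=(1+\delta/\Lambda)^2$, proving (b).

For (c), put $\theta=1/(1+\sqrt K)$ and choose $0<\epsilon<\theta$. Let $\eta=\phi_K(\epsilon)$ and $\ell=\delta\theta/(\eta-\epsilon)$. Define the shares by the table below, extended by 1 on the left and 0 on the right.

| | $(s_Q-\ell,\,s_Q]$ | $(s_Q,\,s_P]$ | $(s_P,\,s_P+\ell]$ |
|---|---|---|---|
| $w_Q$ | $1-\eta$ | $\theta$ | $\epsilon$ |
| $w_P$ | $1-\epsilon$ | $1-\theta$ | $\eta$ |

Comparing odds in each column shows that $w_P=\phi_K(w_Q)$. The shares are nonincreasing because $\eta<\phi_K(\theta)=1-\theta$, so Lemma 4(b) applies. Since $\eta\ell=\delta\theta+\epsilon\ell$, equation (2) gives the required outcome rates. By Lemma 2(a), as $\epsilon\to0$,

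$$H_P=H_Q=\eta\ell=\frac{\delta\theta}{1-\epsilon/\eta}\ \longrightarrow\ \frac{\delta}{(1+\sqrt K)(1-1/K)}<H.\qquad\square$$

We next constrain the two error rate disparities separately. Here a single two-valued model is extremal for all misclassification costs at once.

**Lemma 7.** *Suppose that $D_{FP}\le\alpha<\infty$ and $D_{FN}\le\beta<\infty$. Then $\alpha,\beta>\Omega$, and*

$$J_P\ge\frac{\alpha(\Omega-1)}{\alpha\beta-\Omega},\qquad J_Q\ge\frac{\beta(\Omega-1)}{\alpha\beta-\Omega}.\tag{9}$$

*Conversely, for all $\alpha,\beta>\Omega$ there is a two-valued model $M^*$ satisfying the MLRP, with $D_{FP}=\alpha$, $D_{FN}=\beta$ and equality in (9). Every model with the same outcome rates and with $D_{FP}\le\alpha$ and $D_{FN}\le\beta$ has $R_G(s)\le R_G^*(s)$ for both groups and all $s$.*

*Proof.* Put $\lambda_G(s)=e^{s-s_G}$, so that $\lambda_Q=\Omega\lambda_P$. Let

$$T_G=R_G/O(G)=FNR_G[\cdot]+\lambda_G\,FPR_G[\cdot].$$

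Almost everywhere, $T_G'=\lambda_GFPR_G$ and $(T_G/\lambda_G)'=-FNR_G/\lambda_G$. The limits in the proof of Lemma 1 give

$$1-T_G(s)=\int_s^\infty\lambda_G\,FPR_G,\qquad 1-\frac{T_G(s)}{\lambda_G(s)}=\int_{-\infty}^s\frac{FNR_G}{\lambda_G}.\tag{10}$$

Over the whole line both integrals equal 1. Hence

$$\int\lambda_P(\alpha\,FPR_Q-FPR_P)=\frac\alpha\Omega-1.$$

The integrand is nonnegative, so $\alpha\ge\Omega>1$. It is then positive near $-\infty$, where both rates tend to 1, so $\alpha>\Omega$. The same argument with $\int(\beta\,FNR_P-FNR_Q)/\lambda_Q$, near $+\infty$, gives $\beta>\Omega$.

Given any $\alpha,\beta>\Omega$, define

$$n=\frac{\alpha-\Omega}{\alpha\beta-\Omega},\qquad f=\frac{\beta-\Omega}{\alpha\beta-\Omega}.$$

Let $M^*$ be a binary classifier whose $(FNR,FPR)$ is $(n,\alpha f)$ in $P$ and $(\beta n,f)$ in $Q$. The quantities $1-n-\alpha f$ and $1-\beta n-f$ equal the right sides of (9), which are positive. So all four rates lie in $(0,1)$, and the positive prediction carries the higher risk. The identities

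$$\Omega(1-n)=\alpha(1-\beta n),\qquad\Omega(1-f)=\beta(1-\alpha f)$$

say that each prediction has the same outcome odds in both groups. Thus $M^*$ is monotonically calibrated. Since $a>b$, group $P$ puts more weight on the higher risk, which is the MLRP.

Now take any model obeying the two disparity bounds. By (10),

$$\Omega(1-T_P)\le\alpha(1-T_Q),\qquad\Omega\lambda_P-T_Q\le\beta(\lambda_P-T_P).$$

Adding $\alpha$ times the second inequality to the first eliminates $T_Q$ and gives $T_P\le n+\alpha f\lambda_P$. Substituting this into the first gives $T_Q\le\beta n+f\lambda_Q$. These are the normalized costs of following $M^*$.

The two constant rules also give $T_G\le\min(1,\lambda_G)$. As $T_G^*$ is the minimum of these three costs, $T_G\le T_G^*$. Evaluating at $s_G$ yields (9). □

The last assertion says that, within each group, $M^*$ is the least informative feasible model in the order of Blackwell (1953). Extremal distributions with few values play a similar role under ratio constraints in differential privacy (Kairouz et al., 2015) and sensitivity analysis (Ding & VanderWeele, 2016).

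Two-valued models are also extremal for the predicted positive and negative rates.

**Lemma 8.** *We have*

$$\sqrt{D_{sel}}-\frac1{\sqrt{D_{sel}}}\ \ge\ \frac{\sqrt\Omega-1/\sqrt\Omega}{\sqrt{(2A_P-1)(2A_Q-1)}},$$

*with equality for every model $M^*$ of Lemma 7.*

*Proof.* Assume $D_{sel}<\infty$, and let $v_G(x)=\Pr(X\ge x\mid G)$. Then $\int_0^1(v_P-v_Q)=a-b>0$, so $D_{sel}>1$. For independent risks $X,X'$ from $G$, symmetrization gives the classical relation between the AUC and Gini's mean difference:

$$O(G)(1-O(G))(2A_G-1)=\mathbb E\big[X(1-X')\operatorname{sgn}(X-X')\big]=\tfrac12\mathbb E|X-X'|=\int_0^1v_G(1-v_G).$$

Since $v_P(1-v_Q)\le D_{sel}\,v_Q(1-v_P)$, inequality (8) holds with $v$ in place of $w$ and $K=D_{sel}$. Integrate it, apply Cauchy–Schwarz, and use

$$\frac{a-b}{\sqrt{a(1-a)b(1-b)}}=\sqrt\Omega-\frac1{\sqrt\Omega}.$$

For $M^*$, each $v_G$ is constant between the two risks, and elsewhere both equal 0 or both equal 1. Every step is then an equality. □

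Our examples have atoms, whereas Camp (2025) assumes that scores have densities. The atoms can be removed without changing any quantity of interest. Let $F$ be the average of the groups' distribution functions of $S$, let $V$ be an independent uniform variable on $(0,1)$, and use the score

$$F(S-)+V\big(F(S)-F(S-)\big).$$

This score is uniform in the equal mixture of the groups, so it has a density in each. The variable $S$ is a nondecreasing function of it. Monotonic calibration, the MLRP, $A_G$ and $J_G$ are therefore preserved.

Each new threshold accepts a fraction $\tau$ of an atom, and all rates are affine in $\tau$. This preserves $D_{FP}$ and $D_{FN}$. If the atom has risk $x$ and masses $m_P,m_Q$, then $FNR_QFPR_P-D_{err}FNR_PFPR_Q$ is a quadratic in $\tau$ with leading coefficient

$$\frac{x(1-x)\,m_Pm_Q\,(D_{err}-\Omega)}{a(1-b)}\ge0.$$

It is nonpositive at $\tau=0$ and $\tau=1$, and hence in between. So $D_{err}$ is preserved. The same argument applies to $D_{sel}$, where the leading coefficient is $m_Pm_Q(D_{sel}-1)$.

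We can now collect the optimal bounds.

**Theorem 1.** *Fix outcome rates $0<b<a<1$, and consider monotonically calibrated models with these rates that make no certain predictions. Let $A\in(1/2,1)$ and $J\in(0,1)$, and put $\Lambda=-\log(2-2A)$ and $H=-\log(1-J)$.*

1. *Among models with $\min(A_P,A_Q)\le A$,*
$$\inf D_{err}=\Omega\Big(1+\frac{\log\Omega}{\Lambda}\Big).$$

2. *Among models with $J_P,J_Q\le J$, we have $\inf D_{err}=\Omega K$, where $K>1$ solves*
$$\big(1+\sqrt K\big)\Big(1-\frac1K\Big)=\frac{\log\Omega}{H}.$$

3. *Among models with $A_P,A_Q\le A$, if $y>1$ solves $y-1/y=(\log\Omega)/\Lambda$, then*
$$\Omega y^2\ \le\ \inf D_{err}\ \le\ \Omega\Big(1+\frac{\log\Omega}\Lambda\Big)^2\ \le\ \frac{25}{16}\,\Omega y^2.$$

4. *Among models with $A_P,A_Q\le A$, the minimum of $\max(D_{FP},D_{FN})$ is the positive solution $z$ of*
$$z-\frac\Omega z=\frac{\Omega-1}{2A-1}.$$

5. *Among models with $A_P,A_Q\le A$, the minimum of $D_{sel}$ is $\rho^2$, where $\rho>1$ solves*
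$$\rho-\frac1\rho=\frac{\sqrt\Omega-1/\sqrt\Omega}{2A-1}.$$

*All five statements remain true if the models are also required to have score densities satisfying the MLRP.*

*Proof.* The left side of each defining equation is strictly increasing on the stated range, so the solutions are unique. Parts 1–3 follow from Lemmas 3 and 6. The last inequality in part 3 holds because $(1+\delta/\Lambda)/y=1+1/y-1/y^2\le5/4$.

For the lower bound in part 4, apply (9) with $\alpha=\beta=\max(D_{FP},D_{FN})$, when this is finite, and use $J_G\le2A_G-1$. The lower bound in part 5 is Lemma 8.

The solution in part 4 satisfies $z>\Omega$, since $2A-1<1$. We may therefore take $M^*$ with $\alpha=\beta=z$. A two-valued model has $J_G=2A_G-1$, so this one has $A_P=A_Q=A$ and attains both bounds. All of these examples satisfy the MLRP and can be given densities as above. □

In part 3 we do not find the exact infimum. The ratio of its first upper bound to its lower bound tends to 1 as $A\to1/2$, so for fixed outcome rates

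$$\inf D_{err}\sim\frac{\Omega(\log\Omega)^2}{(2A-1)^2}.$$

Two extensions follow from the same proofs. First, nearly constant decision rules can be excluded. Restrict the supremum in $D_{err}$ to thresholds at which the true positive rate in $P$ and the true negative rate in $Q$ both exceed some $\gamma\in(0,1)$. Where the first condition fails, $R_P\ge a(1-\gamma)$. By (1), the integral of $w_P$ over that half-line is at most $-\log(1-\gamma)$. The same bound holds for the integral of $1-w_Q$ where the second condition fails. Since $w_P-w_Q\le\min(w_P,1-w_Q)$, the remaining thresholds contribute at least $\delta+2\log(1-\gamma)$ to (3). Whenever this quantity is positive, (5) and (6) hold with it in place of $\delta$.

Second, certain predictions can be allowed. Removing the individuals with $X\in\{0,1\}$ leaves the shares unchanged and cannot increase either AUC. Hence (5) and (6) hold, still with $K=D_{err}/\Omega$, if $\delta$ is replaced by the log odds ratio among the remaining individuals, provided this is defined and positive. In Camp's tight example for error rates that log odds ratio is zero, which explains why the product there is only $\Omega$.

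## 3 COMPAS Analysis

In ProPublica's tables (Larson et al., 2016), 1901 of 3696 Black defendants and 966 of 2454 White defendants recidivated, so $\Omega\approx1.63$. For these rates, Camp's result guarantees an FNR disparity of about 1.31 or an FPR disparity of about 1.25 at each nontrivial threshold, under monotonic calibration and the MLRP.

Consider any monotonically calibrated model with the same outcome rates and no certain predictions. Theorem 1 gives the following bounds.

| Accuracy assumption | Quantity | Lower bound |
|---|---|---|
| AUC at most 0.70 in one group | $D_{err}$ | 3.19 |
| AUC at most 0.70 in both groups | $D_{err}$ | 4.11 |
| AUC at most 0.70 in both groups | $\max(D_{FP},D_{FN})$ | 2.29 |

At ProPublica's cutoff the observed disparities are 1.71 and 1.91, with product 3.26. This does not conflict with the table: COMPAS is only approximately calibrated, and that cutoff need not be its worst. The table describes exactly calibrated replacements for COMPAS. Any model in our class with AUC at most 0.70 in both groups has a threshold at which the product of the disparities exceeds the one ProPublica found.

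Part 4 also determines when the "four-fifths rule" can hold for both error rates at every threshold. Take $z=5/4$ and $A=0.70$. A model in our class with both AUCs at most 0.70 can pass if and only if $\Omega\le25/22\approx1.14$. By Lemma 7, no model in the class can pass once $\Omega\ge5/4$, however accurate it is.

## 4 Conclusion

For monotonically calibrated models with no certain predictions, outcome rates and accuracy together determine sharp lower bounds on worst-threshold disparities. These bounds grow without limit as the model becomes uninformative. The MLRP is what allows Camp (2025) to draw conclusions at every threshold, but assuming it changes none of the bounds in Theorem 1.

Our results assume exact calibration and do not locate the worst threshold. The exact infimum in part 3 of Theorem 1 remains open. Within these limits, an error rate disparity well above the ratio of outcome rates can be forced by limited accuracy alone. Bringing the worst-threshold disparity below these bounds while staying in this class of models requires a more accurate model.

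## References

Julia Angwin, Jeff Larson, Surya Mattu, and Lauren Kirchner. Machine bias. *ProPublica*, 2016.

Harrison H. Barrett, Craig K. Abbey, and Eric Clarkson. Objective assessment of image quality. III. ROC metrics, ideal observers, and likelihood-generating functions. *Journal of the Optical Society of America A*, 15(6):1520–1535, 1998.

Etam Benger and Katrina Ligett. Fair decisions from calibrated scores: Achieving optimal classification while satisfying sufficiency. arXiv:2602.07285, 2026.

Richard Berk, Hoda Heidari, Shahin Jabbari, Michael Kearns, and Aaron Roth. Fairness in criminal justice risk assessments: The state of the art. *Sociological Methods & Research*, 50(1):3–44, 2021.

David Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2):265–272, 1953.

Wes Camp. Algorithmic fairness with monotone likelihood ratios. *Transactions on Machine Learning Research*, 2025.

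Alexandra Chouldechova. Fair prediction with disparate impact: A study of bias in recidivism prediction instruments. *Big Data*, 5(2):153–163, 2017.

William Dieterich, Christina Mendoza, and Tim Brennan. COMPAS risk scales: Demonstrating accuracy equity and predictive parity. Northpointe Inc., 2016.

Peng Ding and Tyler J. VanderWeele. Sensitivity analysis without assumptions. *Epidemiology*, 27(3):368–377, 2016.

Chris Drummond and Robert C. Holte. Cost curves: An improved method for visualizing classifier performance. *Machine Learning*, 65(1):95–130, 2006.

Hadi Elzayn and Jacob Goldin. An accounting identity for algorithmic fairness. arXiv:2601.20217, 2026.

Johann D. Gaebler and Sharad Goel. A simple, statistically robust test of discrimination. *Proceedings of the National Academy of Sciences*, 122(10):e2416348122, 2025.

Peter Kairouz, Sewoong Oh, and Pramod Viswanath. The composition theorem for differential privacy. In *International Conference on Machine Learning*, 2015.

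Jon Kleinberg, Sendhil Mullainathan, and Manish Raghavan. Inherent trade-offs in the fair determination of risk scores. In *Innovations in Theoretical Computer Science*, 2017.

Jeff Larson, Surya Mattu, Lauren Kirchner, and Julia Angwin. How we analyzed the COMPAS recidivism algorithm. *ProPublica*, 2016.

Geoff Pleiss, Manish Raghavan, Felix Wu, Jon Kleinberg, and Kilian Q. Weinberger. On fairness and calibration. In *Advances in Neural Information Processing Systems*, 2017.

Claire Lazar Reich and Suhas Vijaykumar. A possibility in algorithmic fairness: Can calibration and equal error rates be reconciled? In *Symposium on Foundations of Responsible Computing*, 2021.

Mark D. Reid and Robert C. Williamson. Information, divergence and risk for binary experiments. *Journal of Machine Learning Research*, 12:731–817, 2011.

Daniel Matsui Smola and Alex Smola. The Pokémon theorem: Fairness criteria can't catch 'em all. arXiv:2605.09221, 2026.
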